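# Tight Limits on What the Queue Ranking Error Guarantees in Deterministic Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A node selection policy for branch-and-bound can be trained to rank the node containing the optimum above the rest of the queue. We determine what a small value of this loss guarantees when errors need not be independent. We consider deterministic solvers that search a complete binary tree using black-box node scores, with ranking pairs recorded after every branch. Suppose the solver must solve a fraction $\sigma$ of any problem library within $T$ branches per problem, whenever the ranking error on its own runs is at most $\epsilon$. For $\epsilon,\sigma\le 1/2$ and $T\ge\epsilon^{-4}$, the largest depth at which this is possible is

$$\Theta\!\left(\frac{\log T}{\epsilon}+\frac{\log\min\{T,1/\sigma\}}{\epsilon^{2}}\right).$$

Without pruning, only the first term is attainable. In this model, no fixed positive error guarantees subexponential search. For solving half of a library of depth $D$, the necessary budget jumps from $O(D)$ to $2^{\Omega(\sqrt D)}$ at an error of order $1/\sqrt D$.

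## 1 Introduction

Branch-and-bound (B&B) solves a discrete optimization problem by splitting it into a tree of subproblems. How soon it finds the optimum depends on which open subproblem it works on next. He, Daumé and Eisner [1] proposed to learn this choice by imitation. After each branch, their training procedure pairs the queued node that contains the optimum with every other queued node. It then fits a scoring function to these pairs using DAgger [2]. A second learned policy prunes unpromising nodes.

For fixed error rates below $1/2$, their Theorem 1 bounds the expected number of branches by $O(D^2)$, where $D$ is the depth. Its proof draws the errors independently, and the bound does not require the optimum to be found. Training, however, controls only an average error over the visited states. We ask what this average guarantees by itself, if the search procedure may be redesigned freely around the learned scores.

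We answer the question, up to constant factors in the depth, for deterministic solvers on the black-box trees of Section 2.

- **A lower bound for every such solver.** To find the optimum whenever the ranking error on the run is at most $\epsilon$, a solver needs $2^{\Omega(\epsilon^2D)}$ branches. The bound remains exponential given a pruning classifier that never recommends a non-optimal node and rejects at most a fixed positive fraction of the optimal ones.

- **Matching solvers.** A search that prunes by accumulated rank attains the exponent $\epsilon^2D$. Together with a second solver, it attains the whole trade-off between error, budget and fraction solved. When $\epsilon$ is a small multiple of $1/\sqrt D$, it solves half of the library in $4D$ branches per problem.

- **The value of pruning.** Without pruning, the best exponent is of order $\epsilon D$. Pruning raises the error that polynomial search can tolerate, while solving half of the library, from order $(\log D)/D$ to order $1/\sqrt D$.

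The main difficulty in the lower bound is that the solver controls the distribution on which the error is measured. It can shrink the queue, or spend branches elsewhere so that one misranked pair is counted many times. Our adversary withstands these tactics although it must fix each score permanently when the node is generated.

## 2 The Branch-and-Bound Framework: Search with a Learned Ranking

The enumeration tree is a complete binary tree of depth $D\ge1$. The *height* of a node is its distance to the leaves. A node counts as its own ancestor and descendant, and $\log$ denotes the base-2 logarithm.

An *instance* consists of a leaf $x$, which is the only feasible solution, and distinct real scores for all nodes. The ancestors of $x$ are the *optimal nodes*. Any such scores can be produced by a linear policy with one feature.

A *solver* is a deterministic procedure with unlimited memory and computation. Its queue initially holds the root, and it sees the score of each node when that node is generated. It has three actions:

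- *Branch:* replace an internal queued node by its children.
- *Test:* remove a queued leaf and learn whether it is $x$.
- *Prune:* discard a queued node permanently.

The run ends when $x$ is found or the queue is empty. The solver may act on any queued node, and may depend on $D$ and on all parameters below. It is *non-pruning* if it prunes only by giving up and discarding the whole queue.

These trees arise from small mixed integer programs. Minimize $\alpha\in[0,1]$ over $y\in\{0,1\}^D$ and $z,u\in\mathbb R^D$, subject to

$$y=\alpha x+z,\qquad 0\le u_i\le\min\{z_i,\,1-\alpha-z_i\},\qquad \sum_i u_i\ge\frac{1-\alpha}{2}.$$

This adds one vertex to the cropped cube of [3]. If $\alpha<1$, then some $u_i>0$ and $y_i$ is fractional, so $x$ is the only integer solution. Branch on $y_1,\dots,y_D$ in order. Every internal node has LP bound $0$, and its set of LP optima does not depend on $x$. Our model thus describes a search procedure that sees bounds, LP solutions and scores, but does not inspect the constraint matrix.

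**Ranking error.** We record pairs as in Algorithm 2 of [1], and count them with multiplicity. Let $w_t$ be the queue size just after branch $t$. The *rank* of a queued node is the number of queued nodes with higher scores. If an optimal node is queued after branch $t$, then $w_t-1$ pairs are recorded, and its rank is the number of errors among them. Let $M$ and $E$ be the total numbers of pairs and errors in the run.

At any moment, for a queued node $v$, define

$$m=\sum_t(w_t-1),\qquad e(v)=\sum_t\big(\text{rank of the queued ancestor of }v\text{ after branch }t\big),$$

where the sums run over the branches so far. If $v$ is optimal and is now pruned or tested, then $M=m$ and $E=e(v)$. The solver can compute both counters without knowing $x$.

**Guarantees.** Fix an integer budget $T\ge2$. An instance is *solved* if $x$ is found after at most $T$ branches. A *library* is a finitely supported distribution over instances. For $\epsilon,\sigma>0$, a solver has an *$(\epsilon,\sigma,T)$-guarantee* if, for every library,

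$$\mathbb E[E]\le\epsilon\,\mathbb E[M]\quad\Longrightarrow\quad\Pr[\text{solved}]\ge\sigma .$$

A library may consist of one instance. Hence a guarantee with any $\sigma>0$ implies that every instance with $E\le\epsilon M$ is solved.

## 3 Control Policies for a Ranked Queue

**Following the ranking.** Always processing the top node, without pruning, can fail even at exponentially small error. Let $D\ge2$, and let the root have an optimal child $u$ and another child $v$. In decreasing order of score, place the optimal nodes strictly below $u$, the internal nodes of $v$'s subtree in depth-first order, the node $u$, and all other nodes.

The solver makes $N=2^{D-1}$ branches before it reaches $u$. At most $D$ nodes outrank $u$ at any time, while leaves accumulate below it and $w_t=t+1$. Thus $E\le DN$ and $M\ge N^2/2$, so the error is at most $4D\,2^{-D}$. The next two solvers avoid this failure by branching on several top nodes at a time.

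**Pruning by accumulated rank.** The first solver discards a node once its being optimal would imply too many ranking errors. This keeps the queue short, which limits the number of easy pairs.

> **Algorithm 1** (parameter $R$, a positive integer)
>
> Set $P=\lceil 2D/R\rceil$, $B_i=2^i$ and $\theta_i=RB_i^2/8$.
>
> For each phase $i=1,\dots,P$, repeat the following round $R$ times.
> 1. Choose the top $B_i$ queued nodes, or all of them if there are fewer.
> 2. Branch on each chosen node, testing leaves as soon as they appear.
> 3. Prune every queued node $v$ with $e(v)\ge\theta_i$.

**Equalizing the rounds.** The second solver does not prune. It uses one subtree as a supply of extra branches, so that early rounds weigh as much in the loss as late ones.

> **Algorithm 2** (parameter $\epsilon$)
>
> Set $W_0=D+1$. For $0\le r<2D$, set $n_r=\lceil20\epsilon W_r\rceil$ and $W_{r+1}=W_r+n_r$. Set $\Lambda=W_{2D}^2$, $p_r=\lceil\Lambda/W_r\rceil$ and $p=\sum_rp_r$. Let $k$ be least with $2^k-1\ge p$. Test leaves as soon as they appear.
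> 1. If $k\ge D$, search exhaustively and stop.
> 2. Descend the leftmost path to the node $u$ of height $k$. Make the first $2^k-1-p$ branches of a depth-first search of $u$'s subtree.
> 3. In each round $r=0,\dots,2D-1$, make $p_r$ more branches of that search. Then choose the top $n_r$ queued nodes outside $u$'s subtree, or all if there are fewer, and branch on each.
> 4. Give up.

These solvers serve to show that our lower bound is tight. Their constants are not tuned for practical use.

## 4 Analysis

The attainable depth is governed by

$$\Phi(\epsilon,\sigma,T)=\frac{\log T}{\epsilon}+\frac{\log\min\{T,1/\sigma\}}{\epsilon^2}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold in the model of Section 2, for all $\epsilon,\sigma\in(0,1/2]$ and $T\ge2$.*

*(a) If a deterministic solver has an $(\epsilon,\sigma,T)$-guarantee, then $D\le C\Phi$. If it is non-pruning, then $D\le C(\log T)/\epsilon$.*

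*(b) Suppose $T\ge\epsilon^{-4}$. If $D\le c\,\Phi$, some deterministic solver has an $(\epsilon,\sigma,T)$-guarantee. If $D\le c(\log T)/\epsilon$, some non-pruning solver has one.*

We prove part (a) in a slightly stronger form, which is needed in Section 5.

**Theorem 2.** *Let $v_0$ be a node of height $D'$. If the guarantee in Theorem 1(a) is assumed only for libraries whose optimal leaves all lie below $v_0$, then its conclusions hold with $D'$ in place of $D$.*

Fix such a solver, and consider only instances with $x$ below $v_0$. We may assume $2^{D'}>2T$, since otherwise the conclusions are immediate. The first lemma turns the guarantee into two conditions on single runs.

**Lemma 1.** *There is $\lambda>0$ such that (a) every unsolved instance has $E-\epsilon M\ge\lambda$, and (b) every instance has $\epsilon M-E\le\lambda/\sigma$.*

We assign scores as nodes are generated, and declare every tested leaf infeasible. A new node can be given any place in the current order without changing an existing score. Since the solver is deterministic, the run so far agrees with its run on any completion of these scores, with $x$ below any queued node.

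Write $U=\lambda+\epsilon m$. Lemma 1(a) then gives the following rule:

$$\text{the solver never prunes an ancestor or descendant }v\text{ of }v_0\text{ with }e(v)<U.\tag{1}$$

The plan is to keep a small group of *leaders* at the top of the queue. They have low error because a much larger group of nodes lies below them. We arrange that larger group so that (1) lets the solver remove it only gradually.

**Parameters.** Let $L$ be the power of two in $[8/\epsilon,16/\epsilon)$, and set

$$b=\lceil\log(T+1)\rceil,\qquad J=\big\lceil2L\ln\min\{3/\sigma,T^2\}\big\rceil,\qquad G=J+b.$$

Suppose, for a contradiction, that

$$D'\ge(L+1)(G+J+1)+(3L+1)b+4.\tag{2}$$

The right side is $O(LJ+Lb)=O(\Phi)$.

**Skeletons.** The *$\ell$-skeleton* rooted at $v$ contains $v$ and is defined recursively. A skeleton node whose distance from $v$ is congruent to $\ell$ modulo $\ell+1$ is a *fork*, and both its children belong to the skeleton. For any other skeleton node, the left child belongs to the skeleton and the right child is a *side node*.

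Each fork is preceded by its own chain of $\ell$ non-forks. Therefore, at all times,

$$\#\{\text{queued skeleton nodes}\}\le1+\frac{\#\{\text{side nodes generated}\}}{\ell}.\tag{3}$$

This remains true if the skeleton is truncated.

**The opening.** Let $v_1$ be the left child of $v_0$. Until $v_1$ has been generated, put its ancestors at the top of the queue and all other nodes at the bottom. We regard its queued ancestor as the sole leader. This node has $e=0$, so it is not pruned. Once $v_1$ is generated, we have $m\ge1$. Let $U_0$ be the value of $U$ at that point.

**Epochs.** Epoch $k\ge1$ lasts while $U$ rises from $(1+1/L)^{k-1}U_0$ to $(1+1/L)^kU_0$. To make these boundaries exact, we increase $m$ continuously by $w_t-1$ after branch $t$. Meanwhile, each $e(v)$ increases at rate $\operatorname{rank}(v)/(w_t-1)$. An epoch may end during this increase, because ending it will change only labels and not scores.

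An epoch starts with some number $a\ge1$ of leaders at the top of the queue, followed by $L(a-1)$ *reserve nodes*. Each leader has a *generation*, and each reserve node has a *period*. The first epoch starts with the single leader $v_1$, of generation $0$. During an epoch we maintain three groups, in the following order.

1. **Leaders.** Each starting leader roots a new $L$-skeleton, whose nodes are leaders. A child inherits its parent's generation, increased by one at a fork. The skeleton stops at nodes of generation $G$. Leaders are kept sorted with smaller generations on top.

2. **Blocks.** A reserve node of period $\ell$ roots a *block*, which is an $\ell$-skeleton truncated at distance $b(\ell+1)$. Children within a block take their parent's place in the order. Each side node of a leader roots a new block of period $L$, placed ahead of all existing blocks.

3. **All other nodes.** Every other new node goes to the bottom of the queue. The side nodes of blocks generated in the current epoch are called *fillers*.

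Let $A$ be the number of queued leaders, and let $H$ and $Z$ be the numbers of blocks and fillers of the current epoch. The *position* of the $j$-th block from the top is $\rho=j/H$. Leaders, block nodes and descendants of fillers are *tracked*.

**Cuts.** At the end of an epoch we make a *cut*. The top $a'=\lceil A/2\rceil$ leaders remain leaders. The next $L(a'-1)$ queued nodes form the new reserve. Among these, a former leader gets period $L$, and a former block node gets half the period of its block. All other nodes cease to be tracked.

We stop the construction once $T$ branches have been made and counted, or as soon as $U\ge3\lambda/\sigma$. Since $w_t-1\le t$, we always have $m\le T^2$. At any cut, therefore, $U/U_0\le\min\{3/\sigma,T^2\}$. As $\ln(1+1/L)\ge1/(2L)$, there are at most $J$ cuts.

**Lemma 2.** *As long as no tracked node has been pruned, the construction is well defined and has the following properties.*

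*(a) The queue contains a leader, a node of every block, and a descendant of every filler.*

*(b) $A-1\le H/L$.*

*(c) Periods are powers of two in $[1,L]$ and do not increase down the list of blocks. A block of period $\ell$ and position $\rho$ has $\ell=L$ or $\rho\ell>1/2$.*

*(d) A block's position does not decrease during an epoch. If one of its nodes enters the next reserve, that node's new position is at least twice the block's last position.*

**Lemma 3.** *As long as no tracked node has been pruned, every queued leader has $e(v)\le m/L$, and every queued tracked node has $e(v)<U$.*

Lemmas 1–3 are proved in Appendix A.

**Proof of Theorem 2.** By Lemma 3 and (1), there is no first pruning of a tracked node. A leader therefore remains in the queue. Since the solver's run is finite, we reach one of the two stopping conditions.

At that moment let $v$ be the top leader. It is internal, by the height bound in the proof of Lemma 2. Choose $x$ below both $v$ and $v_0$. Give the remaining nodes on the path to $x$ the highest scores, and give all other unscored nodes scores below that of $v$. No further ranking error occurs. The completed run therefore satisfies

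$$E\le m/L\le\epsilon m/2,\qquad M\ge m .$$

If $T$ branches have been made, this instance is unsolved and has $E\le\epsilon M$, contradicting Lemma 1(a). If $U\ge3\lambda/\sigma$, then

$$\epsilon M-E\ge\frac{U-\lambda}{2}>\frac{\lambda}{\sigma},$$

contradicting Lemma 1(b). Thus (2) fails, and $D'=O(\Phi)$.

For a non-pruning solver, set $J=0$, make no cuts, and stop only after $T$ branches. Lemma 2 and the bound on leaders in Lemma 3 do not use the length of an epoch, so they still hold. The solver can prune only by giving up. This would prune a leader with $e(v)\le m/L<U$, contrary to (1). We again reach a contradiction at branch $T$, and so $D'=O(Lb)=O((\log T)/\epsilon)$. ∎

The upper bounds rest on two further lemmas.

**Lemma 4.** *If $1\le R\le(80\epsilon)^{-2}$ and $P=\lceil2D/R\rceil$, Algorithm 1 has an $(\epsilon,\sigma,T)$-guarantee with $\sigma=1/(1+4^{P-1})$ and $T=(2^{P+1}-2)R$.*

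**Lemma 5.** *Algorithm 2 is non-pruning, and has an $(\epsilon,1/2,T)$-guarantee for every $T\ge160D^2\exp(80\epsilon D)$.*

Lemma 5 supplies the first term of $\Phi$, and Lemma 4 supplies the second. Appendix B proves both and deduces Theorem 1(b).

## 5 Consequences

| Solver | $\sigma=1/2$ | $\sigma\le1/T$ |
|---|---|---|
| Non-pruning | $(\log T)/\epsilon$ | $(\log T)/\epsilon$ |
| Unrestricted | $(\log T)/\epsilon+1/\epsilon^2$ | $(\log T)/\epsilon^2$ |

Table 1: **Largest depth admitting a deterministic guarantee**, up to absolute constants, for $\epsilon\le1/2$ and $T\ge\epsilon^{-4}$.

**Required accuracy.** Since $\Phi\le2(\log T)/\epsilon^2$, every guarantee requires $\log T\ge\epsilon^2D/(2C)$.

Now take $\sigma=1/2$. If $\epsilon\le1/(80\sqrt{2D})$, Lemma 4 with $R=2D$ gives a budget of $4D$. If $\sqrt{2C/D}\le\epsilon\le1/2$, then $1/\epsilon^2\le D/(2C)$, and Theorem 1(a) gives

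$$\log T\ge\frac{\epsilon D}{2C}\ge\sqrt{\frac{D}{2C}} .$$

A constant-factor change in the error thus separates linear from superpolynomial search. For non-pruning solvers, Theorem 1 shows that a polynomial budget is possible exactly when $\epsilon=O((\log D)/D)$.

**Adding a pruning classifier.** Suppose each generated node also carries a recommendation, *expand* or *prune*, which the solver may use in any way. Counting each generated node once, let $\epsilon_1$ bound the fraction of non-optimal nodes labeled *expand*. Let $\epsilon_2$ bound the fraction of optimal nodes labeled *prune*.

**Corollary 1.** *Let $\epsilon,\epsilon_2,\sigma\in(0,1/2]$. Suppose a deterministic solver solves a fraction $\sigma$ of every library on which its error rates are at most $\epsilon$, $\epsilon_1=0$ and $\epsilon_2$. Then $\lfloor\epsilon_2D\rfloor\le C\Phi$. In particular, $\log T\ge\epsilon^2\lfloor\epsilon_2D\rfloor/(2C)$.*

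*Proof.* Choose $v_0$ of height $D'=\lfloor\epsilon_2D\rfloor$, and label exactly its ancestors *expand*. For $x$ below $v_0$, no non-optimal node is mislabeled. The generated optimal nodes form a prefix of a path of $D+1$ nodes, of which only the last $D'$ are mislabeled. Both classifier conditions therefore hold on every run. With these labels fixed, the solver satisfies the hypothesis of Theorem 2. ∎

So the polynomial bound of [1] cannot be strengthened, in this model, to a guarantee of finding the optimum from fixed positive average error rates.

**Weighted losses.** He et al. weight examples by depth. If all weights are within a factor $\kappa$ of one another, an unweighted error of $\epsilon/\kappa$ implies a weighted error of at most $\epsilon$. The lower bounds then hold with $\epsilon/\kappa$ in place of $\epsilon$.

They also hold unchanged if each visited state has equal weight, that is, if the pairs and errors at branch $t$ are divided by $w_t-1$. The proof uses only the relative ranks, the bounds $1\le m\le T^2$, and the fact that $(E,M)$ takes finitely many values.

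**Scope.** The bounds are worst-case over scores, and are consistent with the gains observed on structured libraries in [1]. The upper bounds assume a small error on the new solver's own runs; we do not claim that training achieves it. We do not treat randomized solvers whose error is averaged over their own random choices. Nor do we treat the statistic that counts a pair only once, when its later node is pushed, as in the probabilistic analysis of [1].

## 6 Related Work

The closest earlier result is the branch bound of He et al. [1]. Song et al. [4] extend their approach. By modeling search as a biased random walk, they obtain an expected $D/(1-2\epsilon)$ actions at action error $\epsilon$. Labassi et al. [5] learn node comparisons with graph neural networks. Search under stochastic errors is also studied by Boczkowski et al. [6] for permanently noisy advice, and by Asai [7] for greedy best-first search. Our hypothesis is only an average error, and our lower bound ranges over search procedures.

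Several works connect ranking losses to search. Negrinho et al. [8] prove no-regret guarantees for surrogate losses collected along beam trajectories. Chrestien et al. [9] show that forward search expands only an optimal path exactly when the heuristic ranks the open list perfectly. Theorem 1 describes what remains at positive normalized error. It is known that a good pairwise score can hide a poor top of the list [10]; our first example in Section 3 is an instance of this effect. Cheng and Basu [11] construct exponential gaps for imitation of local scores in branching and cut selection. Their results concern how the tree is built, whereas ours concern how a fixed tree is searched.

Our guarantees follow the style of learning reductions, which bound task performance by the error on an induced distribution [2, 12]. Keeping an error count for each possible target, and eliminating targets whose count is too large, is a standard idea in search with a linearly bounded number of lies [13, 14]. Algorithm 1 uses this idea, and also resembles limited discrepancy search [15]. In our setting the number of recorded pairs depends on the queue size, so eliminating targets changes the error allowance itself.

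## 7 Conclusion

We have characterized, up to constant factors in the depth, what the queue ranking error can guarantee for deterministic black-box B&B. Node selection alone reaches depth of order $(\log T)/\epsilon$, and pruning adds a term proportional to $1/\epsilon^2$. A polynomial guarantee at constant error must therefore use something further, such as a different loss or an assumption on how errors are distributed. The exact constants, and the corresponding trade-offs for randomized solvers and for pairs counted once, are left open here.

## Appendix A: Proofs for the Lower Bound

**Proof of Lemma 1.** Fix any scores and declare every tested leaf infeasible. The first $T$ branches generate at most $2T<2^{D'}$ leaves. Choosing $x$ among the remaining leaves below $v_0$ gives an unsolved instance.

The pair $(E,M)$ takes finitely many values, so $E-\epsilon M$ has a minimum $\lambda$ over unsolved instances. The guarantee for one-instance libraries shows that $\lambda>0$. This proves (a).

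Suppose an instance has $S=\epsilon M-E>0$. Give it probability $\lambda/(\lambda+S)$, and give the remaining probability to an unsolved instance attaining $\lambda$. This library has $\mathbb E[E-\epsilon M]=0$. Hence $\sigma\le\lambda/(\lambda+S)$, which proves (b). ∎

**Proof of Lemma 2.** We use induction over the solver's actions and the cuts.

*Within an epoch.* Suppose the epoch began with $a$ leaders, whose skeletons have since produced $n$ side nodes. Then $H=L(a-1)+n$, while (3) gives $A\le a+n/L$. This proves (b).

A new block has period $L$ and goes first. It changes the position of each other block from $j/H$ to $(j+1)/(H+1)\ge j/H$. This preserves (c) and proves the first part of (d).

*At a cut.* By (b), the new reserve has size

$$h'=L(a'-1)\le L(A-1)/2\le H/2 .$$

Every block has a queued node, so the former leaders and block nodes suffice to fill the reserve. If $h'=0$, there are no periods or positions to check.

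Otherwise, suppose a node of the $j$-th block enters the reserve. Let that block have position $\rho$ and period $\ell$. The node's new index is at least $(A-a')+j$. Since $h'\le H/2$ and $A-a'\ge a'-1$, its new position $\rho'$ satisfies

$$\rho'\ge2\rho\qquad\text{and}\qquad\rho'>1/L .$$

The first inequality completes (d). We also obtain $\rho'\cdot(\ell/2)>1/2$: use the second inequality if $\ell=L$, and the first if $\rho\ell>1/2$. As $\rho'\le1$, this forces $\ell\ge2$, so the new period is an integer. Former leaders get period $L$ and come first, so the periods remain ordered. This proves (c).

*Heights.* In one epoch, a line of leaders descends at most $L+1$ levels per fork passed, plus $L$ further levels. There are at most $J+1$ epochs and $G$ forks on such a line. Every leader is therefore within $(L+1)(G+J+1)$ levels of $v_1$.

A line of descent can then lie in blocks of periods $L,L/2,\dots,1$, each for at most one epoch. In these blocks it descends at most

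$$b\sum_{\ell\in\{1,2,4,\dots,L\}}(\ell+1)\le3Lb$$

levels. Three more levels account for the steps from $v_0$ to $v_1$, from a leader to its side node, and from a block to a filler. By (2), every leader, block node and filler has height at least $b+1$. In particular, none of them is a leaf.

*Survival.* At most $T<2^b$ branches are made. A block has $2^b$ nodes on its last level. Without pruning, all of them must be branched on before the block disappears from the queue, which is impossible. Likewise, a filler's subtree has more than $T$ internal nodes and cannot disappear.

Give a leader of generation $g$ weight $2^{-g}$. The total weight of queued leaders starts at $1$. A branch preserves it, except that branching on a leader of generation $G$ loses $2^{-G}$. A cut retains at least half of it, because the heaviest leaders are on top. The total is thus always at least

$$2^{-J}-T\,2^{-G}>0 .$$

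A leader remains in the queue, which completes (a). ∎

**Proof of Lemma 3.** Let $w$ be the queue size. The nodes given by Lemma 2(a) are distinct, so $w-1\ge H+Z$. A leader has rank at most

$$A-1\le H/L\le(w-1)/L .$$

All earlier queued ancestors of a leader were leaders at the time. Hence it has $e(v)\le m/L$.

Next consider a node in the $j$-th block, with position $\rho$ and period $\ell$. The first $j$ blocks all have period at least $\ell$. By (3), they contain at most $j+Z/\ell$ queued nodes. Lemma 2(c) gives $1/\ell\le1/L+2\rho$. The node's rank is therefore at most

$$(A-1)+j+\frac Z\ell\le\frac HL+\rho H+\Big(\frac1L+2\rho\Big)Z\le\Big(\frac1L+2\rho\Big)(w-1).\tag{4}$$

Put $\Delta=U/(\epsilon L)$, using the current value of $U$. Each epoch so far has increased $m$ by at most $\Delta$. Also $m/L\le\Delta$.

The ancestors of a tracked node $v$ pass through at most three stages. They are first leaders, then block nodes in consecutive epochs, and finally descendants of a filler during the current epoch.

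Let $\rho_k$ be the largest position of their block while they belonged to it in epoch $k$. By Lemma 2(d), these numbers at least double from one epoch to the next. They are at most $1$, so $\sum_k\rho_k\le2$. In the last stage we bound the rank by $w-1$. Together with (4), this gives

$$e(v)\le\frac mL+2\Delta\sum_k\rho_k+\Delta\le6\Delta\le\tfrac34U<U .\qquad∎$$

## Appendix B: Proofs for the Upper Bound

**Proof of Lemma 4.** The number $t$ of branches made up to any moment of phase $i$ is at most $R(2B_i-2)$. This gives the stated budget, and shows that $t+1\le2RB_i$.

*The number of pairs is small.* At the start of a round in phase $i$, every queued node has $e(v)<\theta_i$. The round makes at most $B_i$ branches, and all ranks are below $2RB_i$. Thus all counters up to this moment are at most

$$\theta_i+2RB_i^2\le3RB_i^2 .$$

After $t$ branches, exactly $t+1$ generated nodes have not been branched on. Call them tips, and freeze a tip's counter if it is pruned or tested. Every node ever queued is an ancestor of a tip, and distinct nodes queued at the same time have disjoint sets of tips. Summing all ranks therefore gives

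$$\sum_{\tau\le t}\binom{w_\tau}{2}\le\sum_{\text{tips }v}e(v)\le3(t+1)RB_i^2 .$$

By the Cauchy–Schwarz inequality,

$$m^2\le t\sum_{\tau\le t}(w_\tau-1)^2\le6t(t+1)RB_i^2\le24R^3B_i^4 .$$

Hence $m\le40\sqrt R\,\theta_i$. The assumption on $R$ gives, throughout phase $i$,

$$\epsilon m\le\theta_i/2.\tag{5}$$

*The optimum is found or pruned.* Suppose the optimal node is queued but not chosen in a round of phase $i$. Then $B_i$ chosen nodes outrank it, and $B_i-j$ of them remain after the round's $j$-th branch. Its counter increases by at least $B_i(B_i-1)/2\ge B_i^2/4$.

If an optimal node is still queued after phase $i$, its counter is below $\theta_i$. It was therefore passed over in fewer than $R/2$ rounds of that phase, and its depth increased by more than $R/2$. This cannot happen in all $P$ phases, since $PR/2\ge D$. So every unsolved instance has its optimal node pruned.

*The fraction solved.* If the optimal node is pruned in phase $i$, then (5) gives $E-\epsilon M\ge\theta_i/2\ge\theta_1/2$. Every instance has $E-\epsilon M\ge-\theta_P/2$. If a library has error at most $\epsilon$ and solved fraction $f$, it follows that $(1-f)\theta_1\le f\theta_P$. Since $\theta_P=4^{P-1}\theta_1$, we obtain $f\ge1/(1+4^{P-1})$. ∎

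**Proof of Lemma 5.** We have $p_rW_r\le2\Lambda$. Hence

$$pW_0\le\sum_rp_rW_r\le4D\Lambda,\qquad p\le4\Lambda,\qquad 2^k-1\le2p .$$

The algorithm makes at most $D+2p+W_{2D}\le10\Lambda$ branches. From $W_{r+1}\le(1+20\epsilon)W_r+1$ we get $W_{2D}\le4D\exp(40\epsilon D)$, which gives the stated budget. If $k\ge D$, every instance is solved, so assume $k<D$.

The depth-first search holds at most $k+1$ queued nodes. At the start of round $r$, at most $D-k+\sum_{i<r}n_i$ queued nodes lie outside $u$'s subtree. The queue size is thus at most $W_0$ in step 2, at most $W_r$ during the depth-first part of round $r$, and never more than $W_{2D}$. On every instance,

$$M\le DW_0+pW_0+\sum_rp_rW_r+W_{2D}^2\le10D\Lambda .$$

On an unsolved instance, the subtree of $u$ is searched completely, so $x$ lies outside it. The optimal node is chosen in fewer than $D$ rounds, and so is passed over in at least $D$. In each such round $r$, at least $n_r$ nodes outrank it throughout the $p_r$ depth-first branches. As $p_rn_r\ge20\epsilon\Lambda$, we have $E\ge20\epsilon D\Lambda$.

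A library of error at most $\epsilon$ has $\mathbb E[E]\le10\epsilon D\Lambda$. By Markov's inequality, at most half of it is unsolved. ∎

**Proof of Theorem 1(b).** We have $\epsilon^{-2}\le\sqrt T$. If $D\le c_1(\log T)/\epsilon$, the budget in Lemma 5 is at most

$$160c_1^2(\log T)^2\,T^{1/2+116c_1}.$$

This is at most $T$ for a sufficiently small absolute constant $c_1$, which proves the non-pruning claim. It also proves the general claim when $\epsilon>1/80$, since then $\Phi\le81(\log T)/\epsilon$.

Now let $\epsilon\le1/80$ and $\eta=\log\min\{T,1/\sigma\}\ge1$. Suppose $D\le c_2\eta/\epsilon^2$, where $c_2=1/102400$. Take

$$R=\lfloor(80\epsilon)^{-2}\rfloor\ge(80\epsilon)^{-2}/2 .$$

Then $P\le\lceil\eta/4\rceil$. If $P=1$, then $1+4^{P-1}=2\le2^\eta$. If $P\ge2$, then $\eta>4$ and $1+4^{P-1}\le1+2^{\eta/2}\le2^\eta$. In both cases Lemma 4 gives a solved fraction of at least $2^{-\eta}\ge\sigma$. Its budget is at most $4T^{1/4}\sqrt T/6400\le T$.

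Finally, $\Phi$ is at most twice the larger of its two terms. One of the two solvers therefore applies whenever $D\le c\,\Phi$, with $c=\min\{c_1/81,\,c_2/2\}$. ∎
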